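# The Most Robust Nash Equilibrium of a Scenario Based Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which each agent pays a private cost plus the worst value of an uncertain common cost over $M$ sampled scenarios. Such a game can have many Nash equilibria, and we ask how robust the most robust one is. Let $v$ be the Vapnik–Chervonenkis (VC) dimension of the uncertain cost, and let $r$ be the number of scenarios needed to support an equilibrium, which never exceeds the number of decision variables. For fixed $r$ and confidence, we show that some equilibrium is upset by a new scenario with probability $O(v^{1-1/r}/M)$. No monotonicity, uniqueness or non-degeneracy is assumed. This improves on the VC bound by both a logarithm and a power of $v$, and two-agent games show that the rate is exact for every $r\ge2$. In the same games, no rule that sees only the $M$ scenarios can guarantee better than order $v/M$. Finally, we give an algorithm that attains the optimal rate, up to a logarithmic factor, by drawing auxiliary scenarios.

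## I. INTRODUCTION

The scenario approach [2], [3] replaces an unknown distribution by samples and bounds the probability that the resulting decision fails on a new sample. Fele and Margellos [1] brought it to noncooperative games with worst-case costs. For monotone games they select one Nash equilibrium (NE) by a minimum norm rule, and bound the probability that it ceases to be an NE when a scenario is added. Under a non-degeneracy condition their bound is *a priori*, that is, known before any data are seen.

Other *a priori* results also rest on a well behaved solution map. Paccagnan and Campi [4] assume a unique, non-degenerate solution, and [5] certifies neighbourhoods of a selected generalized NE. Calafiore [6] allows several minimal supporting subsamples, provided that they all reject the same scenarios. *A posteriori* certificates need less structure [7]–[10], but depend on an observed complexity that can be as large as $M$. Conditions for a given algorithm to be probably approximately correct are studied in [11]. For general non-monotone games, the best *a priori* bound that we know is the uniform one of VC theory [12], [13]. It has order $v\log(M/v)/M$ and makes no use of the equilibrium property.

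In this paper we fix no selection rule and ask about the equilibrium set itself: *how robust is its most robust element?* The answer limits what any tie-break rule could achieve. Our contributions are the following.

1) We prove that some NE has violation probability $O(v^{1-1/r}/M)$. Thus every game of finite VC dimension that is convex in each agent's own strategy has an equilibrium with the $1/M$ rate of convex scenario programs. Moreover, a robust equilibrium appears long before $M$ reaches $v$ (Section IV).

2) We compute an equilibrium that is as robust, up to a logarithmic factor, by mixing the data with auxiliary scenarios and deleting some of them (Section III).

3) We construct smooth two-agent games in which every NE has violation probability of order at least $v^{1-1/r}/M$. These games also show that the auxiliary scenarios are necessary. For two agents with scalar strategies the exact rate is $\sqrt v/M$ (Section V).

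The proof of the upper bound combines the exchangeability count behind the sampling lemma [14] with minimal fragments, an idea we take from Park and Pham [15]. Its main step, Lemma 10, builds an $\varepsilon$-net that avoids a sparse family of forbidden tuples. Successive halving and restriction to a small region have been used before to remove logarithms, for example in [16], [17].

Section II sets up the problem and states the results, and Sections III–V prove them. Section VI discusses two examples, and Section VII concludes.

## II. SCENARIO BASED GAMES WITHOUT MONOTONICITY

### A. Set-up

Each of $N\ge2$ agents chooses $x_i\in\mathcal X_i\subset\mathbb R^n$, and $\mathcal X=\prod_i\mathcal X_i$. For a finite nonempty set $A$ of scenarios from a space $\Theta$, agent $i$ minimizes over $x_i$ the cost
$$J_i^A(x)=f_i(x)+\gamma_A(x),\qquad \gamma_A(x)=\max_{\theta\in A}g(x,\theta).$$
The scenarios that attain the maximum are *active* at $x$. We write $\Omega(A)$ for the set of NE. From the hypotheses of [1] we keep only the following.

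**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact and convex. The functions $f_i$ and $g(\cdot,\theta)$ are continuously differentiable near $\mathcal X$, and $f_i(\cdot,x_{-i})+g(\cdot,x_{-i},\theta)$ is convex on $\mathcal X_i$ for all $i$, $x_{-i}$ and $\theta$.

Adding scenarios never makes a deviation cheaper. Hence
$$B\subseteq A,\quad x\in\Omega(B),\quad \gamma_B(x)=\gamma_A(x)\quad\Longrightarrow\quad x\in\Omega(A).\tag{1}$$

### B. Problem statement

Let $\theta_1,\dots,\theta_M$ be independent with law $\mathbb P$, and let $S=\{\theta_1,\dots,\theta_M\}$. Put $W(x,\gamma)=\{\theta: g(x,\theta)>\gamma\}$. As in [1], for $x\in\Omega(S)$ define
$$V(x)=\mathbb P\{\theta: x\notin\Omega(S\cup\{\theta\})\},\qquad V_c(x)=\mathbb P\big(W(x,\gamma_S(x))\big).$$
By (1), $V(x)\le V_c(x)$. We prove upper bounds for $V_c$ and lower bounds for $V$, so every result applies to both.

The *VC dimension of the game* is that of the class $\mathcal W=\{W(x,\gamma):x\in\mathcal X,\ \gamma\in\mathbb R\}$. As is customary, we assume that all events below are measurable, including those needed for the VC theorems. This is automatic when $\Theta$ is countable.

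The next notion plays the role of the compression set of [1], but refers to no selection rule.

**Definition 2 (Basis and order).** A nonempty set $B\subseteq A$ is a *basis* of $x\in\Omega(A)$ if $x\in\Omega(B)$ and $\gamma_B(x)=\gamma_A(x)$. The game has *order* $r$ if, for every finite nonempty $A$, some $x\in\Omega(A)$ has a basis with at most $r$ elements.

We seek the infimum $\varepsilon^\star(v,r,M,\beta)$ of the numbers $\varepsilon$ such that
$$\mathbb P^M\{\exists x\in\Omega(S): V(x)\le\varepsilon\}\ge1-\beta$$
holds for every $\mathbb P$ and every game that satisfies Assumption 1, has order $r$, and has VC dimension at most $v$.

### C. Main results

We first note that finite order is not an extra assumption.

**Proposition 3.** *Under Assumption 1 the game has order $nN$. If $g(\cdot,\theta)$ is a continuously differentiable function of the aggregate $\sigma(x)=\sum_i x_i$ for every $\theta$, then the game has order $n+1$.*

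Throughout, $r\ge2$ and $v\ge1$ are integers, $\beta\in(0,1)$, and
$$\Psi(v,\ell)=\ell^{1/r}(v+\ell)^{1-1/r}.$$

*1) A priori certificate.*

**Theorem 4.** *Let a game satisfying Assumption 1 have order $r$ and VC dimension at most $v$. For every $\mathbb P$ and $M$, with probability at least $1-\beta$ there is $x\in\Omega(S)$ with*
$$V_c(x)\le 540\,r^2\,\frac{\Psi(v,1/\beta)}{M}.$$

*2) Constructive certificate.* The next bound suits very small $\beta$, and it identifies the equilibrium.

**Theorem 5.** *Under the hypotheses of Theorem 4, let*
$$\ell=\ln\frac8\beta,\qquad H=\min\{2v\ln M,\ |\Theta|\},\qquad \lambda=\frac12\Big(1+\frac H\ell\Big)^{1/r}.$$
*Algorithm 1, run with $T=\max\{M,\lfloor\lambda M\rfloor\}$ scenarios in total, returns some $x\in\Omega(S)$. With probability at least $1-\beta$,*
$$V_c(x)\le 24\,r\,\frac{\Psi(H,\ell)}{M}.$$

*3) Tightness.*

**Theorem 6.** *Let $r=n+1$ and $v\ge r+1$. There is a two-agent game of order $r$ with $|\Theta|\le v$ that satisfies Assumption 1, with $f_i$ and $g(\cdot,\theta)$ of class $C^\infty$ and each cost strongly convex in the agent's own strategy, such that the following hold.*

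*(i) For all $M$ and $\beta$ there is $\mathbb P$ for which, with probability greater than $\beta$, every $x\in\Omega(S)$ satisfies*
$$V(x)\ge\frac1{8r}\min\Big\{1,\frac{\Psi(v,\ln(1/\beta))}{M}\Big\}.$$

*(ii) Let a possibly randomized rule observe $T\ge M$ independent scenarios and return an NE $x$ of the game defined by the first $M$. There is $\mathbb P$ for which, with probability at least $1/7$,*
$$V(x)\ge\frac1{32r^2}\min\Big\{1,\frac vT\Big\}.$$

Since the VC dimension is at most $|\Theta|$, Theorems 4 and 6(i) answer our question.

**Corollary 7.** *For all $v\ge r+1$ and $M\ge1$, up to factors that depend only on $r$ and $\beta$,*
$$\varepsilon^\star(v,r,M,\beta)\asymp\min\{1,\ v^{1-1/r}/M\}.$$

For games with $|\Theta|\le v$, Theorems 5 and 6(i) also agree in their dependence on $\beta\le1/2$. By Theorem 6(ii), locating an equilibrium at the optimal level, when that level is small, requires $T$ of order $v^{1/r}M$. This is the order that Algorithm 1 uses on these games.

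**Remark 8.** The proofs of Theorems 4 and 5 use the game only through (1), Definition 2 and the VC dimension. They therefore cover agent-specific terms $g_i$. In that case $\gamma_A$ is the vector of the $N$ maxima, and $W(x,\gamma)$ consists of the scenarios that exceed some component. Carathéodory's theorem, applied to each agent's optimality condition, gives order $(n+1)N$.

## III. NE COMPUTATION WITH AUXILIARY SCENARIOS

### A. Equilibria with a small basis

*Proof of Proposition 3.* Let $\Delta$ be the simplex of probability vectors on $A$. Following [1], [19], consider the variational inequality on $\mathcal X\times\Delta$ with mapping
$$(x,y)\mapsto\Big(\big(\nabla_{x_i}f_i(x)+\textstyle\sum_\theta y_\theta\nabla_{x_i}g(x,\theta)\big)_i,\ \big(-g(x,\theta)\big)_{\theta\in A}\Big).$$
A continuous variational inequality on a nonempty compact convex set has a solution [20, Cor. 2.2.5]. Call it $(x,y)$. Then $y$ is supported on active scenarios. Put $\zeta_i=\sum_\theta y_\theta\nabla_{x_i}g(x,\theta)$.

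Let $B$ be a set of active scenarios such that each $\zeta_i$ is a convex combination of $\{\nabla_{x_i}g(x,\theta)\}_{\theta\in B}$, with weights $y^i$ that may depend on $i$. By the first-order condition, $x_i$ minimizes the convex function $f_i+\sum_{\theta\in B}y^i_\theta g(\cdot,\theta)$ with $x_{-i}$ fixed. This function is at most $J_i^B$ and equals it at $x$. So $x\in\Omega(B)$, and by (1), $x\in\Omega(A)$ with basis $B$.

In the aggregative case $\nabla_{x_i}g$ does not depend on $i$, and Carathéodory's theorem gives such a $B$ with $|B|\le n+1$. In general it gives $|B|\le nN+1$, with positive weights common to all agents.

Suppose that $|B|=nN+1$. Let $Y_i$ be the polytope of probability vectors on $B$ that reproduce $\zeta_i$. It is defined by $n+1<|B|$ equations and contains a strictly positive vector, so it has two distinct vertices. Their supports differ and have at most $n+1$ elements each. Hence at most $n$ scenarios have positive weight throughout $Y_i$. Since $|B|>nN$, some scenario can be given weight zero by every agent, and we remove it. ∎

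### B. The deletion algorithm

An equilibrium of a larger sample is more robust, and it belongs to $\Omega(S)$ whenever its basis happens to lie in $S$. The algorithm creates repeated chances for this to occur.

> **Algorithm 1.** Input: $\theta_1,\dots,\theta_M$ and $T\ge M$.
>
> 1. Draw $T-M$ auxiliary scenarios from $\mathbb P$. List all $T$ scenarios in uniformly random order. Give each entry a hidden label: 1 if it is original and 0 if it is auxiliary.
> 2. For the entries still in the list, compute an NE $x$ and at most $r$ entries whose values form a basis of $x$. Do not use unread labels.
> 3. Read the unread labels of these entries one at a time, stopping at the first 0.
> 4. If a 0 was read, delete that entry and go to step 2. Otherwise return $x$.

We use two known facts.

- *Relative VC inequality* [21]. Suppose that $\mathcal W$ has at most $e^H$ traces on any $2T$ points, and let $\widehat{\mathbb P}$ be the empirical measure of $T$ independent samples. The probability that $\mathbb P(W)-\widehat{\mathbb P}(W)>t\sqrt{\mathbb P(W)}$ for some $W\in\mathcal W$ is at most $4e^{H-Tt^2/4}$.
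- *Negative association* [22]. In a uniformly random arrangement of fixed numbers, take decreasing events that depend on disjoint sets of positions. The probability that all of them occur is at most the product of their probabilities.

*Proof of Theorem 5.* The algorithm stops after at most $T-M$ deletions. The final basis $B$ and the set $A$ of remaining values satisfy $B\subseteq S\subseteq A$. So $\gamma_S(x)=\gamma_A(x)$, and $x\in\Omega(S)$ by (1). Only deleted entries can lie in $W(x,\gamma_S(x))$.

Let $\varepsilon$ be the claimed bound. We may assume $\varepsilon<1$. Since $\Psi(H,\ell)=(H+\ell)/(2\lambda)$ and $T\ge\lambda M/2$,
$$6r(H+\ell)/T\le\varepsilon<1.\tag{2}$$
Also $M>24r\sqrt{H+\ell}\ge\max\{24r,\,48r\lambda\}$, which gives $2T+1\le M^2$. By Sauer's lemma, the number of traces on $2T$ points is at most $\min\{(2T+1)^v,2^{|\Theta|}\}\le e^H$. Take $t^2=4(H+\ell)/T$ and use $t\sqrt p\le(p+t^2)/2$. With probability at least $1-\beta/2$,
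$$\mathbb P(W)\le2\widehat{\mathbb P}(W)+4(H+\ell)/T\qquad\text{for all }W\in\mathcal W.\tag{3}$$

We now count deletions. There are none if $T=M$, so suppose that $M<T\le\lambda M$. After termination, read the remaining labels in list order. The labels are independent of the list, and each entry to be read is chosen from the list and the labels already read. Therefore the labels, in order of reading, form a uniformly random arrangement of $M$ ones and $T-M$ zeros.

A pass that ends in a deletion reads at most $r-1$ ones followed by a zero. So all deletions precede the first run of $r$ ones. Let $k=\lceil H+\ell\rceil\le2(H+\ell)$; by (2), $rk\le T$. Split the first $rk$ positions into $k$ consecutive groups of length $r$. Since $M\ge2r$, each group consists of ones with probability at least
$$\Big(\frac M{2T}\Big)^r\ge(2\lambda)^{-r}=\frac{\ell}{H+\ell}.$$
By negative association, the probability that no group does is at most $e^{-\ell}<\beta/2$. Outside this event there are at most $rk$ deletions. Then (2) and (3) give $V_c(x)\le(4r+4)(H+\ell)/T\le\varepsilon$. ∎

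## IV. PROOF OF THE A PRIORI CERTIFICATE

Fix $\varepsilon>0$. Call a finite nonempty set $A$ *good* if some $x\in\Omega(A)$ has a basis $B$ with $|B|\le r$ and satisfies $\mathbb P(W(x,\gamma_A(x)))\le\varepsilon$. Call such a $B$ a *witness*. Other sets are *bad*. A superset of a good set may be bad, but by (1) every set between $B$ and $A$ is good.

We show that a bad sample typically has few minimal ways of being completed to a good one (Lemma 9). We then show that every bad sample must have many (Lemma 10).

### A. Fragments

A *fragment* of a bad set $S$ is an inclusion-minimal finite set $F\subseteq\Theta$ such that $S\cup F$ is good. By convention, good sets have no fragments. A fragment is nonempty and disjoint from $S$. It lies in every witness $B$ of $S\cup F$, because $S\cup(F\cap B)$ contains $B$ and is therefore good. In particular $|F|\le r$.

Let $\pi_j(S)$ be the probability that $j$ independent draws from $\mathbb P$ are distinct and form a fragment of $S$.

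**Lemma 9.** *For the random sample $S$ of size $M$ and every $m\ge1$,*
$$\mathbb E\sum_{j=1}^r\frac{m^j}{j!}\,\pi_j(S)\le\Big(1+\frac mM\Big)^r-1.$$

*Proof.* Draw $M+j$ scenarios. Count the index sets $J$ of size $j$ whose values are distinct and form a fragment of the set of the other $M$ values. The expected count is $\binom{M+j}{j}\mathbb E\pi_j(S)$.

If the count is positive, the set of all drawn values is good. Fix a witness $B$ for it. The values of each counted $J$ form a subset of $B$. Each of these values occurs exactly once in the draw, so this subset determines $J$. The count is therefore at most $\binom rj$. Since $j!\binom{M+j}{j}\ge M^j$, we obtain $\mathbb E\pi_j(S)/j!\le\binom rjM^{-j}$. Multiply by $m^j$ and sum. ∎

### B. Nets that avoid a sparse family

A sample that meets every set of $\mathcal W$ of probability above $\varepsilon$ needs, in general, order $(v/\varepsilon)\log(1/\varepsilon)$ points [23]. We do not need the net to be small, only free of fragments. This weaker requirement costs no logarithm.

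**Lemma 10.** *Let $\mathcal W$ have VC dimension at most $v$. Let $\mathcal F$ be a family of nonempty subsets of $\Theta$ of size at most $r$, and let $\pi_j$ be the probability that $j$ independent draws are distinct and form a member of $\mathcal F$. Suppose that an integer $m\ge1$ satisfies $\sum_{j=1}^r m^j\pi_j/j!\le v$. Then some finite set $A\subseteq\Theta$ contains no member of $\mathcal F$ and meets every $W\in\mathcal W$ with $\mathbb P(W)>270\,rv/m$.*

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent with law $\mathbb P$. Put $\mathcal I_k=\{1,\dots,2^km\}$ for $k\ge0$, and $\mathcal I_{-1}=\emptyset$. Let $C_k$ be the set of $i\in\mathcal I_k$ such that $\xi_i$ belongs to a member of $\mathcal F$ contained in $\{\xi_l:l\in\mathcal I_k\}$. For $W\in\mathcal W$, let $w_k$, $a_k$ and $b_k$ count the indices $i$ with $\xi_i\in W$ in the sets
$$\mathcal I_k,\qquad C_k\cap\mathcal I_{k-1},\qquad C_k\setminus\mathcal I_{k-1},$$
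respectively. We show that each of three events fails with probability at most $1/4$.

*Event 1: $|C_k|\le m_k:=2^{(r+1)k+3}rv$ for all $k\ge0$.* We have
$$\mathbb E|C_k|\le\sum_{j=1}^r j\binom{2^km}{j}\pi_j\le r2^{rk}v.$$
By Markov's inequality, the failure probability is at most $\sum_{k\ge0}2^{-k-3}=1/4$.

*Event 2: for all $k\ge1$ with $|C_k|\le m_k$, and all $W\in\mathcal W$,*
$$b_k\le a_k+3\sqrt{rkv\,(a_k+b_k)}.\tag{4}$$
Fix $k$. For each $i\in\mathcal I_{k-1}$, independently with probability $1/2$, swap $\xi_i$ and $\xi_{i+2^{k-1}m}$. This preserves the joint law. It also preserves $|C_k|$, the set of values indexed by $C_k$, and $a_k+b_k$.

Given the unswapped values, $b_k-a_k$ is a sum of at most $a_k+b_k$ independent symmetric signs. By Hoeffding's inequality, (4) fails for a given $W$ with probability at most $e^{-4.5rkv}$. Only the trace of $W$ on the values indexed by $C_k$ matters. When $|C_k|\le m_k$, Sauer's lemma bounds the number of traces by $(em_k/v)^v$. For $r\ge2$ and $k\ge1$,
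$$\ln(em_k/v)+(k+2)\ln2=1+\ln r+(rk+2k+5)\ln2\le rk+4.5\,rk\ln2<4.5\,rk.$$
So the failure probability at level $k$ is at most $2^{-k-2}$, and these bounds sum to $1/4$.

*Event 3: $\mathbb P(W)\le w_K/(2^Km)+1/m$ for all $W\in\mathcal W$.* Empirical frequencies converge uniformly on a class of finite VC dimension [18]. We can therefore fix $K$ so large that this fails with probability at most $1/4$.

Fix an outcome in all three events. For $0\le k\le K$, retain an index $i\in\mathcal I_k\setminus\mathcal I_{k-1}$ if and only if $i\notin C_k$. Let $A$ be the set of retained values.

Suppose that $A$ contains some $F\in\mathcal F$. Choose a retained index for each element of $F$, and let the largest of these lie in $\mathcal I_k\setminus\mathcal I_{k-1}$. That index belongs to $C_k$, a contradiction. So $A$ contains no member of $\mathcal F$.

Now let $W\in\mathcal W$ be disjoint from $A$. Then $w_0\le|C_0|\le8rv$, and $w_k=w_{k-1}+b_k$ for $1\le k\le K$. Since $a_k\le w_{k-1}$ and $a_k+b_k\le w_k$, inequality (4) gives
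$$w_k\le2w_{k-1}+3\sqrt{rkv\,w_k},\qquad\text{hence}\qquad\sqrt{w_k}\le\sqrt{2w_{k-1}}+3\sqrt{rkv}.$$
Divide by $2^{k/2}$ and sum over $k$. By the Cauchy–Schwarz inequality,
$$\sum_{k\ge1}\sqrt{k2^{-k}}\le\Big(\sum_{k\ge1}k2^{-k/2}\Big)^{1/2}\Big(\sum_{k\ge1}2^{-k/2}\Big)^{1/2}<4.5.$$
Thus $w_K/2^K\le(\sqrt8+13.5)^2\,rv<267\,rv$, and Event 3 gives $\mathbb P(W)\le270\,rv/m$. ∎

### C. Proof of Theorem 4

Let $\varepsilon$ be the claimed bound. We may assume $\varepsilon<1$. Put $\mu=(1+v\beta)^{1/r}-1$ and $m=\lfloor\mu M\rfloor$. By concavity of the $r$th root,
$$\mu\ge\frac{v\beta}{r(1+v\beta)^{1-1/r}}=\frac{v}{r\,\Psi(v,1/\beta)}.$$
Hence $540\,rv/(\mu M)\le\varepsilon<1$. It follows that $\mu M>1$, so $m\ge\mu M/2$ and $270\,rv/m\le\varepsilon$.

The right-hand side in Lemma 9 is at most $v\beta$. By Markov's inequality, with probability at least $1-\beta$,
$$\sum_{j=1}^r m^j\pi_j(S)/j!\le v.\tag{5}$$
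It remains to show that (5) forces $S$ to be good.

Suppose that $S$ is bad. Apply Lemma 10 to the family of its fragments, and let $A$ be the resulting set. Some $x\in\Omega(S\cup A)$ has a basis of size at most $r$. The set $W(x,\gamma_{S\cup A}(x))$ is disjoint from $A$, so its probability is at most $\varepsilon$. Thus $S\cup A$ is good. A minimal $F\subseteq A$ with $S\cup F$ good is then a fragment contained in $A$, which contradicts the choice of $A$. ∎

## V. TIGHTNESS OF THE CERTIFICATES

Let $r=n+1$ and $L=\lfloor(v-1)/r\rfloor$, so that $L\ge1$ and $L\ge v/(2r)$. The space $\Theta$ consists of a null scenario $o$ and $L$ *blocks*. Block $j$ is $\{(j,1),\dots,(j,r)\}$.

We build a game with the following property: unless the sample contains a whole block, each of its equilibria is upset by a scenario from every block. The two agents nearly imitate each other, a known way of turning a fixed point problem into a game (cf. [24]). The costs come from iterating one smooth map.

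### A. The iterated map

Let $p_1,\dots,p_r\in\mathbb R^n$ be the unit vertices of a regular simplex. Thus $\sum_ip_i=0$ and $p_i^\top p_k=-1/n$ for $i\ne k$. Put $R=2n+3$.

**Lemma 11.** *There are $C^\infty$ maps $\alpha_1,\dots,\alpha_r:\mathbb R^n\to[0,1]$ and $\rho:\mathbb R^n\to\mathbb R^n$, with $\|\rho\|\le R^2$, such that:*

*(a) if $\|u\|\ge R$, then every $\alpha_i(u)$ is zero and $\rho(u)=R^2u/\|u\|$;*

*(b) if $0<\alpha_i(u)<1$, then $p_i^\top\rho(u)=R^2/n$, and in particular $\|\rho(u)\|>R$;*

*(c) if $\|\rho(u)\|<R$, then $\alpha_i(u)=1$ for some $i$.*

*Proof.* Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\alpha_i(u)=\phi(p_i^\top u+2)\,\phi(R-1-\|u\|).$$
Consider the open sets $O_0=\{\|u\|>R-1\}$ and
$$O_i^+=\{p_i^\top u>-1,\ \|u\|<R-2\},\qquad O_i^-=\{p_i^\top u<-2,\ \|u\|<R\}.$$
Then $\alpha_i=1$ on $O_i^+$, and $\alpha_i=0$ on $O_0\cup O_i^-$.

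These sets cover $\mathbb R^n$. Indeed, some $p_i^\top u$ is always nonnegative, so the $O_i^+$ cover $\{\|u\|<R-2\}$. The simplex $\{u:p_i^\top u\ge-2\text{ for all }i\}$ has vertices $2np_i$, of norm less than $R-2$. So the $O_i^-$ cover $\{R-2\le\|u\|<R\}$.

Take a smooth partition of unity $\omega_0,\omega_i^\pm$ subordinate to this cover, and set
$$\rho(u)=R^2\Big(\omega_0(u)\frac u{\|u\|}-\sum_i\big(\omega_i^+(u)+\omega_i^-(u)\big)p_i\Big).$$
Property (a) is immediate. If $0<\alpha_i(u)<1$, then $\rho(u)/R^2$ is a convex combination of the vectors $-p_k$ with $k\ne i$, which gives (b). If no $\alpha_i(u)$ equals $1$, then $u\ne0$ and all $\omega_i^+(u)$ vanish. Each vector with positive weight then has inner product at least $2/R$ with $u/\|u\|$. Hence $\|\rho(u)\|\ge2R$, which gives (c). ∎

For $z\in\mathbb R^n$, define $u_1=z$, $u_{j+1}=\rho(u_j)$ and $s(z)=u_{L+1}/R^2$. By (a),
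$$\|u_j\|\ge R\quad\Longrightarrow\quad u_k=R^2u_j/\|u_j\|\ \text{ for all }k>j.\tag{6}$$
Give each scenario a *height* $h_\theta(z)$ and a *direction* $q_\theta(z)$. For the null scenario, $h_o=0$ and $q_o=s$. For $\theta=(j,i)$,
$$h_\theta(z)=(L+1-j)\,\alpha_i(u_j),\qquad q_\theta(z)=\alpha_i(u_j)\,p_i+\big(1-\alpha_i(u_j)\big)s(z).$$
All directions have norm at most $1$.

Let $U=\{z:\|u_{L+1}\|<R\}$, an open set. By (6), on $U$ all of $u_1,\dots,u_{L+1}$ have norm less than $R$. By (b), every $\alpha_i(u_j)$ with $j\le L$ is then $0$ or $1$, so the heights are locally constant on $U$. By (c), at each point of $U$ every block contains a scenario of height at least $1$.

**Lemma 12.** *Let $I\subseteq\Theta$ be a nonempty set, other than a block, whose members have the same positive height at $z$. Then every convex combination of $\{q_\theta(z)\}_{\theta\in I}$ has norm at least $1/n$.*

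*Proof.* Suppose that $(j,i)$ and $(j',i')$ lie in $I$ with $j<j'$. Since $\alpha_{i'}(u_{j'})>0$, (a) and (6) give $\|u_{j+1}\|<R$. Then (b) gives $\alpha_i(u_j)=1$. So $(j,i)$ has height $L+1-j$, which exceeds that of $(j',i')$, a contradiction.

Hence $I$ is a proper subset of one block $j$, and its members share one value $\alpha=\alpha_i(u_j)>0$. It suffices to find a unit vector whose inner product with each of their directions is at least $1/n$.

If $\alpha=1$, take $-p_k$ for some $(j,k)\notin I$. If $\alpha<1$, then (b) and (6) show that $s(z)=c\,u_{j+1}/R^2$ with $c\ge1$. Thus $p_i^\top s(z)\ge1/n$ for all $(j,i)\in I$, and $1/n\le\|s(z)\|\le1$. Take $s(z)/\|s(z)\|$. ∎

### B. The game

Let $\mathcal X_1$ and $\mathcal X_2$ be the closed balls about the origin of radii $R+1$ and $R$. Fix $\kappa>n$. For $0<\eta<1/2$, set
$$f_1(x)=\tfrac12\|x_1-x_2\|^2,\qquad f_2(x)=\tfrac\kappa2\|x_1-x_2\|^2,$$
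$$g(x,\theta)=\eta^2q_\theta(x_2)^\top(x_1-x_2)+\eta^3h_\theta(x_2).$$
The Hessian of $g(\cdot,\theta)$ is $O(\eta^2)$ on $\mathcal X$. So for small $\eta$, Assumption 1 holds and each cost is strongly convex in the agent's own strategy.

**Proposition 13.** *For all sufficiently small $\eta$, every nonempty $A\subseteq\Theta$ and every $x\in\Omega(A)$ satisfy one of the following:*

*(I) the set of active scenarios is a block;*

*(II) $x_2\in U$ and $h_\theta(x_2)=0$ for all $\theta\in A$.*

*Consequently the game has order $r$. Moreover, if $S$ contains no block and $x\in\Omega(S)$, then every block contains a scenario $\theta$ with $x\notin\Omega(S\cup\{\theta\})$.*

*Proof.* Let $x\in\Omega(A)$, with active set $I$. The unconstrained minimizer of agent 1's cost is within distance $\eta^2$ of $x_2$. It is therefore feasible and equals $x_1$. Hence, for some $\bar q\in\operatorname{conv}\{q_\theta(x_2)\}_{\theta\in I}$,
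$$x_1-x_2=-\eta^2\bar q,\qquad\text{and so}\qquad|g(x,\theta)-\eta^3h_\theta(x_2)|\le\eta^4\ \text{ for all }\theta\in\Theta.\tag{7}$$
It follows that
$$\nabla_{x_2}\big(f_2+g(\cdot,\theta)\big)(x)=\eta^2\big(\kappa\bar q-q_\theta(x_2)+O(\eta)\big),$$
uniformly in $x$ and $\theta$. The optimality condition of agent 2 thus gives $\bar q'\in\operatorname{conv}\{q_\theta(x_2)\}_{\theta\in I}$ with
$$\big(\kappa\bar q-\bar q'+O(\eta)\big)^\top(z'-x_2)\ge0\qquad\text{for all }z'\in\mathcal X_2.\tag{8}$$

Suppose that (I) and (II) both fail for a sequence of equilibria with $\eta\to0$. Since $\Theta$ is finite, we may pass to a subsequence along which $A$ and $I$ are fixed and $x_2$, $\bar q$, $\bar q'$ converge. Call the limits $z$, $\bar q$, $\bar q'$. The last two lie in $\operatorname{conv}\{q_\theta(z)\}_{\theta\in I}$. By (7), the members of $I$ have maximal height in $A$ at $z$. By (8), $(\kappa\bar q-\bar q')^\top(z'-z)\ge0$ for all $z'\in\mathcal X_2$.

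If $\|z\|=R$, then all directions equal $z/R$, and the choice $z'=0$ contradicts $\kappa>1$. So $z$ is interior and $\kappa\bar q=\bar q'$. If the maximal height were positive, Lemma 12 would give $\|\bar q'\|\ge\kappa/n>1$, which is impossible. Hence all heights in $A$ vanish at $z$. Then $\bar q=\bar q'=s(z)$, so $s(z)=0$ and $z\in U$. Since $U$ is open and the heights are locally constant on it, (II) holds far along the sequence. This contradiction proves the dichotomy.

Equilibria exist by Proposition 3. In case (I), $\gamma_A=\gamma_I$ near $x$. In case (II), all the functions $g(\cdot,\theta)$ with $\theta\in A$ coincide near $x$. Local minimizers of convex functions are global, so $x$ has a basis of size $r$ or $1$, respectively.

Finally, let $S$ contain no block and let $x\in\Omega(S)$. Then (II) holds, so each block contains some $\theta$ with $h_\theta(x_2)\ge1$. By (7), $g(x,\theta)\ge\eta^3-\eta^4>\eta^4\ge\gamma_S(x)$. Thus $\theta$ is the only active scenario of $S\cup\{\theta\}$ at $x$. Neither (I) nor (II) holds for this set, so $x\notin\Omega(S\cup\{\theta\})$. ∎

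### C. Proof of Theorem 6

Fix $\eta$ as in Proposition 13, and note that $|\Theta|=rL+1\le v$.

*Part (i).* Let $\ell=\ln(1/\beta)$. Give mass $w\le1/(2rL)$ to each non-null scenario and the remaining mass to $o$. If $S$ contains no block, then $V(x)\ge Lw$ for all $x\in\Omega(S)$.

*Case 1: $\ell\le v$.* Take
$$w=\min\Big\{\frac1{2M}\Big(\frac{\ell}{L+\ell}\Big)^{1/r},\ \frac1{2rL}\Big\}.$$
A draw is non-null with probability $rLw\le1-e^{-2rLw}$, where we used $rLw\le1/2$. We can therefore replace each draw by a Poisson number, of mean $2rLw$, of uniform non-null draws, coupled so that the set of non-null values only grows. After this replacement the non-null scenarios are present independently, each with probability at most $2Mw$. So $S$ contains no block with probability at least
$$\big(1-(2Mw)^r\big)^L\ge(1+\ell/L)^{-L}>\beta.$$
Since $(v+\ell)/(4r)\le L\le v$, we have $Lw\ge\min\{\Psi(v,\ell)/(8rM),\ 1/(2r)\}$, as required.

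*Case 2: $\ell>v$.* Take $w=\min\{\ell/M,1\}/(2rL)$. All draws are null with probability $(1-rLw)^M>e^{-2rLwM}\ge\beta$. The claim follows from $\Psi(v,\ell)\le2\ell$.

*Part (ii).* Let $\nu=\min\{1/(2T),1/L\}$. Choose $\mathbb P$ at random as follows. In each block, independently, a uniformly chosen member gets mass zero and the others get mass $\nu/(r-1)$. The remaining mass goes to $o$. Almost surely no sample contains a block.

By Proposition 13, the data and the returned equilibrium determine, in each block, a scenario that upsets this equilibrium. Take the first if there are several. Let $Z$ count the blocks in which this scenario has positive mass.

A given block is absent from all $T$ observations with probability at least $1-T\nu\ge1/2$. Given such observations, its massless member is still uniformly distributed. Hence $\mathbb EZ\ge\frac L2\cdot\frac{r-1}{r}\ge L/4$. Since $Z\le L$, we get $Z\ge L/8$ with probability at least $1/7$. The same then holds for some fixed choice of $\mathbb P$. On this event,
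$$V(x)\ge\frac{L\nu}{8r}\ge\frac1{32r^2}\min\Big\{1,\frac vT\Big\}.\qquad∎$$

## VI. CASE STUDIES

### A. Two agents with scalar strategies

For $N=2$ and $n=1$, every game has order $2$ by Proposition 3, and the game of Section V has these dimensions. The exact worst-case rate for this class is therefore $\min\{1,\sqrt v/M\}$.

The square root is a birthday effect. Let $\mathbb P$ be uniform on the $2L$ non-null scenarios. With probability at least $1-M^2/(4L)$ no pair is complete, and then every equilibrium has $V\ge1/2$. Once $M\gg\sqrt L$, Theorem 5 provides a robust equilibrium under every $\mathbb P$. By Theorem 6(ii), however, no rule based on the sample alone finds one under every $\mathbb P$ until $M$ is of order $L$.

This game is as close to monotone as we wish. The pseudo-gradient of $(f_1,f_2)$ has Jacobian $\left(\begin{smallmatrix}1&-1\\-\kappa&\kappa\end{smallmatrix}\right)$, which is positive semidefinite at $\kappa=1$, and any $\kappa>1$ is allowed. The sum $\chi^f+\chi^g$ of monotonicity constants, which [1] requires to be nonnegative, can thus exceed any given negative number while each agent's curvature stays near $1$.

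### B. Electric vehicle charging

In the charging game of [1], the uncertain cost is $g(x,\theta)=\frac1N\sigma(x)^\top(D\sigma(x)+b)$, where $\theta=(D,b)$ and $D$ is a diagonal $n\times n$ matrix. This cost is aggregative, so we may take $r=n+1$. It is linear in $\theta\in\mathbb R^{2n}$, so we may take $v=2n+1$.

Now let the private costs $f_i$ be arbitrary, subject only to Assumption 1. At fixed confidence, Theorem 4 gives an equilibrium schedule with violation probability $O(1/M)$. The constant does not depend on the number of vehicles or on the private costs.

## VII. CONCLUDING REMARKS

We determined the worst-case violation probability of the most robust equilibrium of a scenario based game, up to factors depending on the order $r$ and the confidence. It is smaller, by a factor of order $v^{1/r}$, than what any rule can guarantee from the sample alone. Our constants are large, and the results should be read as statements about rates.

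Two refinements remain open. For infinite $\Theta$, we do not know whether $1/\beta$ in Theorem 4 can be replaced by $\ln(1/\beta)$ without the factor $\ln M$ of Theorem 5. Also, the exponent is exact in terms of $r$, but in terms of $n$ and $N$ we have determined it only for two scalar agents. For two agents in $\mathbb R^n$ it lies between $1-1/(n+1)$ and $1-1/(2n)$.
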